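# Log-Squared Bias: Sharp Limits of Branch Averaging on Adaptively Grown Policy-Gradient Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tree Trajectory Policy Gradient (TTPG) with uniform weights averages over the children of every branch point. This average is biased when branch points are chosen after outcomes are seen. Lu et al. bound the effect of $S$ expansions by a total variation distance of $1-2^{-S}$ between the branch-weighted and on-policy trajectory laws. We determine how far this bound can be improved. Over all horizons, environments, and rules that draw at most $S$ fresh on-policy suffixes, the worst-case distance is $1-\exp(-(\frac12+o(1))\ln^2S/\ln\ln S)$, and the worst-case KL divergence is $(1+o(1))\ln^2S/(4\ln2)$. Averaging can therefore be more biased than keeping the best of $S+1$ independent trajectories. For $\sigma$-sub-Gaussian chain gradients, its worst-case reweighting bias is $(1+o(1))\sigma\ln S/\sqrt{2\ln2}$, against at most $\sigma\sqrt{2\ln(S+1)}$. The lower bounds hold with deterministic dynamics and exact values, but use purpose-built rules and horizons quasi-polynomial in $S$. At any horizon $n\ge\ln^2S$, the worst-case divergence is $\Theta(\ln S\,\ln\min\{n,S\})$. On-Policy Parallel Tree Search (OPTS) avoids this growth when run with max backup, no discount, no length penalty, and specified tie-breaking: its reweighting bias is at most $3\sigma$ for every budget and every fixed critic. Our upper bounds do not cover the separate prefix-credit term of max backup.

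## 1 Introduction

A policy-gradient learner that samples several suffixes from one prefix must decide how much each suffix counts. In OPTS-TTPO, Lu et al. [1] divide weight equally among the children of each state. Their Branch Aggregation Lemma shows that this preserves on-policy expectations if branching is decided before the outgoing transitions are sampled. Useful search does the opposite: it inspects a suffix and then decides where to retry.

For such search, Proposition 2 of [1] observes that each expansion at most halves the weight of the initial trajectory. That trajectory is on-policy, so the reweighting bias is at most $2C(1-2^{-S})$, where $C$ bounds the chain gradient. This argument treats every other leaf as arbitrary, although each was also sampled from the policy. We ask how much control over the weighted leaves a search rule really has.

**Core challenges.** First, *can a rule discard an unwanted sample?* It cannot delete a branch, but it can dilute one by branching earlier. Second, *how often can this selection be repeated?* Each repetition spreads the weight over more rollouts, all of which need further search. Third, *do practical rules behave like the worst one?* A bound over all rules need not describe OPTS.

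**Our solution.** We assign each rollout a gain, the largest increase of a log-martingale along it. Gains have exponential tails under every rule, and an entropy inequality limits the weight that the largest gains can carry. A matching construction orders its retries so that all failures lie behind all successes. Each stage of selection then costs two bits of entropy, which produces the constant $1/(4\ln2)$.

We make four contributions. **(1) The optimal total variation bound.** Over all rules and horizons, we find the worst-case overlap of the two laws, with the sharp constant in its exponent (Theorem 1). **(2) A log-squared law.** In the same setting, we find the worst-case KL divergence, a sharp threshold for rare events, and the resulting gradient bias (Theorem 2 and Corollary 1). **(3) Horizon dependence.** We determine the divergence up to constants for every horizon $n\ge\ln^2S$ (Theorem 3). **(4) A budget-free guarantee.** Undiscounted, unpenalized max-backup OPTS with specified tie-breaking has bounded divergence at all budgets (Theorem 4).

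## 2 Related Work

**Gradients from trees.** The closest result is Proposition 2 of [1]. It is the only earlier bound we know for these weights under arbitrary outcome-dependent expansion. Lee [2] analyzes group centering on trees whose shape is fixed before sampling, and EPIG-Tree [3] allocates branches to reduce gradient variance. We analyze the weights through a uniform random descent, as in Knuth's tree estimator [4].

**Bias from adaptivity.** Russo and Zou [5] convert information bounds into sub-Gaussian bias bounds, and we use the same conversion. Shin, Ramdas, and Rinaldo [6] bound the bias of adaptively sampled means in bandits. Best-of-$N$ selection has divergence at most $\ln N$; see [7] for sharper bounds. Kardaras [8] and Balsubramani [9] study processes at a single random time that may depend on the future. Our ordered retry adapts the bisection attack of Ben-Eliezer and Yogev [10], which makes the sampled elements of a stream its smallest ones.

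**Search for rare events.** Dividing a rare event into stages is the idea behind multilevel splitting. In its idealized single-particle form, an event of probability $p$ is reached after a Poisson number of restarts with mean $\ln(1/p)$ [11]. Azarmehr, Behnezhad, and Ghafari [12] study optimal rewinding to a target state. These works concern reaching an event or estimating its probability. We study how much *uniform branch weight* can be placed on it.

## 3 Sharp Limits of Branch Weighting

This section states the results. Section 4 gives the constructions, and Appendices A–D contain the proofs.

**Adaptive on-policy trees.** Fix an MDP with horizon $n$ and a policy, and let $\mathsf P$ be the law of an on-policy trajectory. A *search rule* first draws rollout $0$ from $\mathsf P$. It then makes at most $S$ expansions. Each expansion selects a nonterminal state occurrence in the tree and attaches a fresh on-policy suffix, independent of the past given its prefix. Selection and stopping may use all earlier observations and independent randomness.

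Rollout $v$ ends at a leaf with root-to-leaf trajectory $\tau_v$. Its weight $w_v$ is the probability of reaching that leaf by moving to a uniformly random child at every state. The *branch-weighted law* is
$$\mathsf Q(E):=\mathbb E\sum_v w_v\mathbf 1\{\tau_v\in E\}.$$

**Reweighting bias.** Let $\widehat g_{\rm ch}(\tau)$ be the policy-gradient sum of a chain with generalized advantage estimates and a fixed critic. As in [1], we assume it is bounded. The proof of Proposition 2 in [1] shows that the mean-backup TTPG direction is $\widehat g_{\rm mean}=\sum_vw_v\widehat g_{\rm ch}(\tau_v)$. We study
$$\mathcal B:=\mathbb E\,\widehat g_{\rm mean}-\mathbb E_{\mathsf P}\,\widehat g_{\rm ch}=\mathbb E_{\mathsf Q}\,\widehat g_{\rm ch}-\mathbb E_{\mathsf P}\,\widehat g_{\rm ch}.$$
The full bound in [1] also contains the chain-estimator bias $\varepsilon_0$ and, under max backup, a prefix-credit term $\varepsilon_{\rm backup}$. We leave those terms unchanged.

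### 3.1 Arbitrary Search: How Far Can the Weighted Law Move?

Take suprema over all horizons, MDPs, policies, and rules with budget $S$, and define
$$\beta_S:=\sup \mathrm{TV}(\mathsf Q,\mathsf P),\qquad K_S:=\sup\mathrm{KL}(\mathsf Q\|\mathsf P),\qquad \Phi_S(L):=\sup\{\mathsf Q(E):\mathsf P(E)\le e^{-L}\}.$$
The argument of [1] gives $1-\beta_S\ge2^{-S}$. All limits below are as $S\to\infty$.

**Theorem 1 (Worst-Case Total Variation).**
$$1-\beta_S=\exp\left(-\Big(\frac12+o(1)\Big)\frac{\ln^2S}{\ln\ln S}\right).$$

**Theorem 2 (Log-Squared Law).** Let $\Lambda_S:=\ln^2S/(4\ln2)$. Then $K_S\le\Lambda_S+2.2$ for every $S\ge1$, and $K_S/\Lambda_S\to1$. For every fixed $\epsilon\in(0,1)$,
$$\Phi_S\big((1-\epsilon)\Lambda_S\big)\to1,\qquad \Phi_S\big((1+\epsilon)\Lambda_S\big)\to0.$$

Call $\widehat g_{\rm ch}$ *$\sigma$-sub-Gaussian* if $\ln\mathbb E_{\mathsf P}\exp\langle y,\widehat g_{\rm ch}-\mathbb E_{\mathsf P}\widehat g_{\rm ch}\rangle\le\sigma^2\|y\|^2/2$ for every vector $y$.

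**Corollary 1 (Gradient Bias).**

(a) Over instances with $\|\widehat g_{\rm ch}\|\le C$, the supremum of $\|\mathcal B\|/(2C)$ is exactly $\beta_S$.

(b) If $\widehat g_{\rm ch}$ is $\sigma$-sub-Gaussian, then $\|\mathcal B\|\le\sigma\sqrt{2\Lambda_S+4.4}$. The supremum of $\|\mathcal B\|/\sigma$ is $(1+o(1))\ln S/\sqrt{2\ln2}$.

Both asymptotic rates are attained with deterministic dynamics, exact values, and one policy parameter, on instances where mean and max backup give the same gradient estimate.

In (a), $C$ may be any bound on the chain gradient. We do not claim tightness for the looser explicit choice of $C$ made in [1].

For comparison, any selection from $S+1$ independent trajectories has law at most $(S+1)\mathsf P$. Its divergence is at most $\ln(S+1)$, so its bias is at most $\sigma\sqrt{2\ln(S+1)}$.

### 3.2 Horizon: How Deep Must the Tree Be?

Our examples for the sharp constants have horizon $\exp(O(\ln^3S))$ in Theorem 1 and $\exp(O(\ln^2S))$ in Theorem 2. The log-squared order needs much less depth. Let $K_{S,n}$ be the supremum defining $K_S$, restricted to horizon $n$.

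**Theorem 3 (Horizon Dependence).** For all $S,n\ge1$,
$$K_{S,n}\le\log_2(S+1)\ln(16n)+3.$$
There is an absolute $c>0$ such that, for all sufficiently large $S$ and all $n\ge\ln^2S$,
$$K_{S,n}\ge c\,\ln S\,\ln\min\{n,S\}.$$

Together with Theorem 2, this gives $K_{S,n}=\Theta(\ln S\,\ln\min\{n,S\})$ in that range.

### 3.3 OPTS: Does It Reach the Worst Case?

We consider OPTS with discount $\gamma=1$, length-penalty exponent $\xi=0$, and max backup. The last two are the choices of [1] for language models. Given a critic $V$, each transition $x$ has TD residual $\delta_x^V$ and score
$$\widehat A(x)=\delta_x^V+\lambda\max_{c\in\mathcal C(x)}\widehat A(c),\qquad\max\varnothing:=0,$$
where $\mathcal C(x)$ is its set of child transitions. OPTS follows the highest-scoring children to form a greedy path $x_0,\dots,x_{n-1}$. It expands the position $t\in\{0,\dots,n-1\}$ that maximizes $\widehat\Delta(t):=-\sum_{k\ge t}\widehat A(x_k)$.

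We use the tie rules of the exact-value experiment in [1]. The greedy path keeps its incumbent child, and the earliest maximizing position is chosen.

**Theorem 4 (Budget-Free Bound).** Call a rule *nested* if each expansion is at, or below, the state of the previous expansion. Every nested rule satisfies
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le1+\pi^2/3,$$
and hence $\|\mathcal B\|\le3\sigma$ for $\sigma$-sub-Gaussian chain gradients. The version of OPTS above is nested for every fixed critic, every $\lambda\in[0,1]$, and every stopping rule.

## 4 Constructions

### 4.1 Ordered Retries on a Ladder

**Setup.** Write $\ell:=\ln S$. Choose integers $R\ge1$ and $u_1\le\dots\le u_R$ with $u_r\ge r$, and put
$$N_r:=\binom{u_r}{r},\qquad q_r:=\frac{2R\ell^3N_r}{S}.$$
We require $q_r\le1$ for all $r$.

The *ladder* has $R$ stages. Stage $r$ is a corridor of $(S+1)^{u_R}$ idle steps followed by a gate. At the gate, the policy chooses *pass* with probability $q_r$ and *fail* otherwise. The state records the time and whether every gate so far was passed, so the dynamics are deterministic. The event $E$ that all gates are passed has $\mathsf P(E)=\prod_rq_r$.

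An *ordered retry* with quota $k\le u_R$ acts on the stage-$r$ corridor of a host rollout. Set $a_0=0$. For $i=1,\dots,k$, attach rollouts to the host at corridor positions
$$a_{i-1}+c\,(S+1)^{k-i},\qquad c=S,S-1,\dots,1,$$
until one passes gate $r$. Call it the $i$th *success*, and let $a_i$ be its position.

The search applies this procedure recursively. Rollout $0$ has the empty label. For $r\le R$, a rollout labeled $(i_1,\dots,i_{r-1})$ hosts an ordered retry in stage $r$ with quota $u_r-(i_1+\dots+i_{r-1})$. Its $i$th success receives the label $(i_1,\dots,i_{r-1},i)$. The search halts if it exhausts its $S$ expansions.

**Results.** Every failure on a host lies after every success. The successes therefore receive fractions $\frac12,\frac14,\frac18,\dots$ of the host's weight, however many failures occurred.

This geometric distribution has two bits of entropy. Most of the weight after $r$ stages lies on about $4^r$ rollouts, each of which can afford about $S/4^r$ attempts. The attainable log-rarity is thus about $\sum_r\ln^+(S/4^r)\sim\Lambda_S$. Appendix B makes this calculation precise.

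> **Takeaway 1.** Over all horizons and rules, as $p\to0$, the least budget that can put half of the expected branch weight on an event of probability at most $p$ is $\exp\big((2+o(1))\sqrt{\ln2\cdot\ln(1/p)}\big)$.

### 4.2 Reversing the Policy Gradient

**Setup.** Give the ladder zero rewards, set $\gamma=1$, and append one step with action $a\in\{-1,1\}$. This action has probability $\pi_\theta(a)=1/(1+e^{-a\theta})$ and reward $a(2\cdot\mathbf 1_E-1)$. No earlier action depends on $\theta$, and the search rule is unchanged.

**Results.** At $\theta=0$, the exact value function is zero and the last action has score $a/2$. For every $\lambda$, therefore,
$$\widehat g_{\rm ch}=\mathbf 1_E-\tfrac12,\qquad \nabla J=\mathsf P(E)-\tfrac12,\qquad \mathbb E\,\widehat g_{\rm mean}=\mathsf Q(E)-\tfrac12.\tag{1}$$
Only final transitions contribute to the gradient, and both backups assign them the same advantage. So (1) also holds with max backup.

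> **Takeaway 2.** On these ladders, the true gradient tends to $-\frac12$ while the expected tree gradient tends to $+\frac12$, despite exact values and on-policy suffixes.

## 5 Conclusion

Uniform branch weights limit the divergence caused by $S$ adaptive expansions to $\ln^2S/(4\ln2)+2.2$, and the leading term cannot be improved. The guaranteed overlap with the on-policy law is quasi-polynomially small in $S$, rather than exponentially small. The worst case requires expansions that are not nested, which the OPTS configuration of Section 3.3 never makes.

The sharp rates are asymptotic and say little about the training budgets $S\le3$ used in [1]. They concern the TTPG direction before clipping and normalization. We have not determined the worst case for OPTS with discounting, a length penalty, or mean-backup selection, although the general upper bounds apply to those variants.

## Appendix A. Upper Bounds for Arbitrary Search

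### A.1 Rollouts and Their Weights

A rollout *owns* the state occurrences that it creates, and rollout $0$ also owns the root. The *parent* of rollout $v\ge1$ is the owner of the state $z_v$ where $v$ is attached. Rollout $0$ has generation $0$, and a child is one generation after its parent.

A *descent* is a random sequence $0=v_0,v_1,\dots,v_g$ in which each rollout is a child of the previous one. It ends at the leaf of $v_g$. Choosing a uniform child at each state defines the *uniform descent*, whose final trajectory has law $\mathsf Q$. Let $W_v$ be the probability, given the tree, that the uniform descent enters $v$. In particular, $W_0=1$.

Suppose the branch points owned by $v$, in order of depth, carry $m_1,m_2,\dots$ attached rollouts. A child $c$ at the $i$th of these points, and the leaf of $v$, have weights
$$W_c=W_v\prod_{h\le i}\frac1{m_h+1},\qquad w_v=W_v\prod_h\frac1{m_h+1}.\tag{A.1}$$

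**Lemma 1 (Spreading of Weight).** In every tree:

(a) Any $k$ rollouts other than $0$ satisfy $\sum W_v\le\frac12\log_2(k+1)$.

(b) For $s\ge1$, the rollouts of generation $r$ satisfy $\sum W_v^s\le(2^s-1)^{-r}$.

**Proof.** **Part I: Entropy.** It suffices to consider the $k$ heaviest rollouts other than $0$. A child is lighter than its parent, so these rollouts together with $0$ form a tree. Delete all other rollouts, which can only increase the remaining weights.

Let a remaining branch point $z$ be reached with probability $\omega_z$ and carry $m_z$ attached rollouts. There are $k+1$ leaves, so the chain rule for entropy gives
$$\sum_z\omega_z\log_2(m_z+1)\le\log_2(k+1).$$
Also, $\sum_{v\ge1}W_v=\sum_z\omega_zm_z/(m_z+1)$. Claim (a) follows because $m/(m+1)\le\frac12\log_2(m+1)$ for every integer $m\ge1$.

**Part II: Moments.** Put $\alpha=1/(2^s-1)$. Convexity gives $(m+1)^s\ge1+m(2^s-1)$ for $m\ge1$, which is equivalent to $(m+\alpha)/(m+1)^s\le\alpha$. Backward induction over the branch points in (A.1) then gives $\sum_c(W_c/W_v)^s\le\alpha$, where $c$ ranges over the children of $v$. Induction over generations proves (b). ∎

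### A.2 Gains

Fix a bounded function $F\ge0$ of the trajectory. For a state occurrence $z$, let $M(z)$ be the on-policy expectation of $F$ given the prefix ending at $z$. Treat rollout $0$ as attached to a virtual state $z_0$ with $M(z_0)=\mathbb E_{\mathsf P}F$.

Define the *gain*
$$X_v:=\ln\max_z\frac{M(z)}{M(z_v)}\ge0,$$
where $z$ ranges over $z_v$ and the states owned by $v$. If $M(z_v)=0$, set $X_v=0$; in that case $M$ almost surely remains zero along $v$.

Condition on everything known just before $v$ is drawn, including $z_v$. Then $M$ is a nonnegative martingale along $v$. Ville's maximal inequality gives
$$\Pr(X_v>x\mid\text{past})\le e^{-x},\qquad \mathbb E[e^{\kappa X_v}\mid\text{past}]\le\frac1{1-\kappa}\quad(0<\kappa<1).\tag{A.2}$$
For any descent, put $Z:=\sum_{r=0}^gX_{v_r}$. Multiplying the ratios along its path gives, almost surely,
$$F(\tau_{v_g})\le e^Z\,\mathbb E_{\mathsf P}F.\tag{A.3}$$

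We use (A.3) in two ways. With $F=\mathbf 1_E$, a descent that ends in $E$ has $Z\ge\ln(1/\mathsf P(E))$. With $F=e^f$ and the uniform descent, we combine it with the Donsker–Varadhan formula
$$\mathrm{KL}(\mathsf Q\|\mathsf P)=\sup_{f\text{ bounded}}\{\mathbb E_{\mathsf Q}f-\ln\mathbb E_{\mathsf P}e^f\}.\tag{A.4}$$
It follows that any upper bound on $\mathbb EZ=\mathbb E\sum_vW_vX_v$ that holds for all $F$ also bounds the divergence.

**Lemma 2 (Large Gains Are Seldom Visited).** Let $\ell=\ln S\ge2$, $\kappa=1-1/\ell$, and $A=\ln((S+1)\ell^2)$. Suppose a descent enters $v$ with probability $U_v$ given the tree. With probability at least $1-1/\ell$, every rollout that it enters satisfies
$$0\le\kappa X_v\le A+\ln U_v.\tag{A.5}$$

**Proof.** A rollout violating (A.5) has $U_v<e^{\kappa X_v-A}$. By (A.2), the probability of entering such a rollout is at most
$$e^{-A}\,\mathbb E\sum_ve^{\kappa X_v}\le e^{-A}(S+1)\ell=1/\ell.\qquad∎$$

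If (A.5) holds and also $U_{v_r}\le e^{a-rh}$ for all $r\le g$, where $a\ge0$ and $h>0$, then
$$g\le\frac{A+a}h,\qquad\kappa Z\le\sum_{r\ge0}(A+a-rh)^+\le\frac{(A+a)^2}{2h}+A+a.\tag{A.6}$$

### A.3 Upper Bounds in Theorems 1 and 2

**Proof.** **Part I: Divergence.** Let $\nu_x$ count the rollouts $v\ge1$ with $X_v>x$. By (A.2), $\mathbb E\nu_x\le Se^{-x}$ and $\mathbb EX_0\le1$. Lemma 1(a) and Jensen's inequality give
$$\mathbb EZ\le1+\int_0^\infty\mathbb E\sum_{v\ge1}W_v\mathbf 1\{X_v>x\}\,dx\le1+\frac1{2\ln2}\int_0^\infty\ln(1+Se^{-x})\,dx.$$
Use $\ln(1+e^y)=y^++\ln(1+e^{-|y|})$ with $y=\ell-x$. The last integral is then at most $\ell^2/2+\pi^2/6$. Hence
$$K_S\le\Lambda_S+1+\frac{\pi^2}{12\ln2}<\Lambda_S+2.2.$$

**Part II: Threshold.** Use the uniform descent. For $0<t\le1$,
$$\frac{2^{1+t}-1}{4^t}=1-(1-2^{-t})^2\ge1-\frac{t^2}2\ge e^{-t^2}.$$
Lemma 1(b) with $s=1+t$ therefore gives
$$\Pr\big(g\ge r,\ W_{v_r}>e^a4^{-r}\big)\le e^{-ta}4^{rt}(2^{1+t}-1)^{-r}\le e^{-ta+rt^2}.$$
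Take $a=\ell^{2/3}$ and $t=\frac12\ell^{-1/3}$. For each $r\le\ell$, the bound is at most $e^{-\ell^{1/3}/4}$.

Thus, with probability $1-o(1)$, both (A.5) holds and $W_{v_r}\le e^a4^{-r}$ for all $r\le\min\{g,\ell\}$. For large $S$ we have $A+a<\lfloor\ell\rfloor\ln4$, so these inequalities force $g<\lfloor\ell\rfloor$.

Now (A.6) applies with $h=\ln4$. Since $A=(1+o(1))\ell$, it gives $Z\le(1+o(1))\Lambda_S$. All estimates are uniform over instances. Taking $F=\mathbf 1_E$ proves $\Phi_S((1+\epsilon)\Lambda_S)\to0$.

**Part III: Overlap.** Put $k=\lceil\ell/\ln\ell\rceil$, and define an auxiliary descent that acts as follows on entering a rollout.

- If the rollout has fewer than $k$ children, stop at its leaf.
- Otherwise, let $i$ be minimal with $k':=m_1+\dots+m_i\ge k$, and choose uniformly among these $k'$ children.

We compare each move with the uniform descent, using (A.1) and $m+1\le2^m$. In the first case, the uniform descent makes the same move with probability at least $2^{-k}$. In the second, it chooses each of these children with probability at least
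$$\frac{2^{-(k-1)}}{m_i+1}\ge\frac{2^{-k}}{k'}.$$
So the auxiliary descent ends at a generation-$r$ rollout $v$ with probability at most $2^{k(r+1)}w_v$.

It also satisfies $U_{v_r}\le k^{-r}$. By Lemma 2 and (A.6), with probability at least $1/2$,
$$g\le\frac A{\ln k},\qquad Z\le L_*:=\frac1\kappa\Big(\frac{A^2}{2\ln k}+A\Big)=\Big(\frac12+o(1)\Big)\frac{\ell^2}{\ln\ell}.$$
Take $F=\mathbf 1_E$. If $\mathsf P(E)<e^{-L_*}$, every such descent ends outside $E$. The comparison with the uniform descent gives
$$\mathsf Q(E^c)\ge\tfrac12\,2^{-k(A/\ln k+1)}=\exp\big(-O(\ell^2/\ln^2\ell)\big),$$
which exceeds $e^{-L_*}$ for large $S$. Every event therefore has $\mathsf P(E)+\mathsf Q(E^c)\ge e^{-L_*}$. The infimum of the left side over $E$ is $1-\mathrm{TV}(\mathsf Q,\mathsf P)$, so $1-\beta_S\ge e^{-L_*}$. ∎

## Appendix B. Matching Lower Bounds

### B.1 Weight Collected by the Ladder

Let $I_1,I_2,\dots$ be independent with $\Pr(I_r=i)=2^{-i}$ for $i\ge1$. Each has mean $2$ and variance $2$.

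**Lemma 3 (Ordered Retries).** For $\ell\ge1$, the search of Section 4.1 satisfies
$$\mathsf Q(E^c)\le Se^{-\ell^3}+\Pr\big(I_1+\dots+I_r>u_r\text{ for some }r\le R\big).$$

**Proof.** **Part I: Budget.** There are at most $N_r$ labels of length $r$, since this is the number of positive integer $r$-tuples with sum at most $u_r$. The number of attempts needed for each such label is geometric with parameter $q_r$. It exceeds $\lceil\ell^3/q_r\rceil\le2\ell^3/q_r$ with probability at most $e^{-\ell^3}$.

Since $q_r\le1$, there are at most $S$ labels in total. Outside an event of probability $Se^{-\ell^3}$, the search therefore completes within
$$\sum_rN_r\cdot\frac{2\ell^3}{q_r}=S$$
expansions. In particular, no retry runs out of positions.

**Part II: Order.** Consider a completed retry with quota $k$. Because
$$\sum_{i'>i}S(S+1)^{k-i'}=(S+1)^{k-i}-1,$$
all attempts made after its $i$th success lie strictly between $a_i$ and $a_i+(S+1)^{k-i}$. Failures made while seeking the $i$th success lie at or beyond $a_i+(S+1)^{k-i}$.

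All positions are thus distinct and inside the corridor, and the first $k$ branch points on the host are $a_1<\dots<a_k$. The host owns no branch points outside this retry. By (A.1), its $i$th success has $2^{-i}$ times its entering weight.

**Part III: Mass.** By induction, the rollout labeled $(i_1,\dots,i_R)$ passes every gate and has entering weight $2^{-(i_1+\dots+i_R)}$. It has no children, so this is also its leaf weight. A completed search produces exactly those labels whose partial sums are at most $u_1,\dots,u_R$. Summing their weights proves the lemma. ∎

We also use the identity
$$\ln\frac1{\mathsf P(E)}=R\ell-\sum_{r=1}^R\ln N_r-R\ln(2R\ell^3).\tag{B.1}$$

### B.2 Lower Bounds in Theorems 1 and 2

**Proof.** **Part I: Divergence and threshold.** Choose
$$d=\lceil\ell^{2/3}\rceil,\qquad R=\lfloor\ell/\ln4\rfloor-d,\qquad u_r=2r+d.$$
Then $N_r\le2^{2r+d}\le S2^{-d}$, so $q_r\le1$ for large $S$. By (B.1),
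$$\ln\frac1{\mathsf P(E)}\ge R\ell-R(R+1)\ln2-Rd\ln2-R\ln(2R\ell^3)=\Lambda_S-O(\ell^{5/3}).$$
Kolmogorov's maximal inequality bounds the last probability in Lemma 3 by $2R/d^2=o(1)$. Hence $\mathsf Q(E)\to1$, which proves $\Phi_S((1-\epsilon)\Lambda_S)\to1$.

Taking $f=\mathbf 1_E\ln(1/\mathsf P(E))$ in (A.4) gives
$$K_S\ge\mathsf Q(E)\ln\frac1{\mathsf P(E)}-\ln2\ge(1-o(1))\Lambda_S.$$

**Part II: Overlap.** Fix $\epsilon\in(0,1)$ and choose
$$R=\lfloor(1-\epsilon)\ell/\ln\ell\rfloor,\qquad u_1=\dots=u_R=u:=\lceil\ell^2\rceil.$$
For $r\le R$,
$$\ln N_r\le r\ln(eu/r)\le r\ln(eu/R)+R,\qquad \ln(eu/R)=(1+o(1))\ln\ell.$$
Thus $\ln N_r\le(1-\epsilon+o(1))\ell$, and $q_r\le1$ for large $S$. By (B.1),
$$\ln\frac1{\mathsf P(E)}\ge R\ell-\Big(\frac12+o(1)\Big)R^2\ln\ell-R^2-O(\ell)=\Big(\frac{1-\epsilon^2}2-o(1)\Big)\frac{\ell^2}{\ln\ell}.$$

The event $I_1+\dots+I_R>u$ says that $u$ fair coins show fewer than $R$ heads. Since $R\le u/2$ and $q_R\le1$, its probability is at most $2^{-u}RN_R\le S2^{-u}$. Lemma 3 gives $\mathsf Q(E^c)\le e^{-\Omega(\ell^2)}$. Therefore
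$$1-\beta_S\le\mathsf P(E)+\mathsf Q(E^c)\le\exp\left(-\Big(\frac{1-\epsilon^2}2-o(1)\Big)\frac{\ell^2}{\ln\ell}\right).$$
Letting $\epsilon\downarrow0$ completes the proof. In both parts the horizon is $R((S+1)^{u_R}+1)$, which has the size stated in Section 3.2. ∎

### B.3 Proof of Corollary 1

**Part I: Bounded gradients.** The definition of $\mathcal B$ gives $\|\mathcal B\|\le2C\,\mathrm{TV}(\mathsf Q,\mathsf P)$. Conversely, take any instance and event $E$. Let states record their histories, and apply the construction of Section 4.2. By (1), we may take $C=1/2$, and $\mathcal B=\mathsf Q(E)-\mathsf P(E)$. Taking suprema proves (a).

**Part II: Sub-Gaussian gradients.** Apply (A.4) to $f=\langle y,\widehat g_{\rm ch}-\mathbb E_{\mathsf P}\widehat g_{\rm ch}\rangle$ with $y=\mathcal B/\sigma^2$. This gives
$$\|\mathcal B\|\le\sigma\sqrt{2\,\mathrm{KL}(\mathsf Q\|\mathsf P)},\tag{B.2}$$
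and Theorem 2 yields the upper bound.

For the lower bound, use the ladder from Part I of Appendix B.2, where $\mathcal B\to1$. The Kearns–Saul inequality, proved in [13], states that a Bernoulli variable with mean $p\in(0,\frac12)$ is sub-Gaussian with
$$\sigma^2=\frac{1-2p}{2\ln((1-p)/p)}.$$
With $p=\mathsf P(E)$, this gives $\sigma^2\le(1+o(1))/(2\Lambda_S)$. Hence $\mathcal B/\sigma\ge(1-o(1))\sqrt{2\Lambda_S}$. The remaining properties of the examples were checked in Section 4.2. ∎

## Appendix C. Horizon Dependence

**Proof of Theorem 3.** **Part I: Upper bound.** Suppose $v\ge1$ is the $i_v$th rollout attached at $z_v$, in order of creation. Define
$$Y_0:=\tfrac12e^{X_0/2},\qquad Y_v:=Y_{\mathrm{parent}(v)}\,\frac{e^{X_v/2}}{4n\,i_v(i_v+1)}.$$
The parent and $i_v$ are known before $v$ is drawn, and (A.2) gives $\mathbb E[e^{X_v/2}\mid\text{past}]\le2$. Each rollout owns at most $n$ nonterminal states, and $\sum_i1/(i(i+1))=1$. The expected sum of $Y_v$ therefore falls by at least a factor of two from each generation to the next. Hence $\mathbb E\sum_vY_v\le2$.

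For the uniform descent, write $w=w_{v_g}$. Then $\mathbb E[Y_{v_g}/w]\le2$, so $\mathbb E\ln(Y_{v_g}/w)\le\ln2$. By (A.1), $\prod_{r=1}^g(i_{v_r}+1)\le1/w$, and therefore
$$\ln(Y_{v_g}/w)\ge Z/2-\ln2-g\ln(4n)-\ln(1/w).$$
The entropy of the leaves gives $\mathbb E\ln(1/w)\le\ln(S+1)$. Lemma 1(a) gives $\mathbb Eg=\mathbb E\sum_{v\ge1}W_v\le\frac12\log_2(S+1)$. Combining these bounds,
$$\mathbb EZ\le4\ln2+\log_2(S+1)\ln(16n).$$
This bounds the divergence by Appendix A.2, and $4\ln2<3$.

**Part II: A short ladder.** Set
$$D=\lfloor\sqrt{\min\{n,S\}}\rfloor,\qquad R=\lfloor\tfrac1{24}\log_2S\rfloor.$$
Use $R$ stages, each with $D$ idle steps and a gate passed with probability $1/D$. The state records the time and the number of gates passed. For large $S$ and $n\ge\ell^2$, we have $R(D+1)\le D^2\le n$. Pad the horizon to $n$ with idle steps.

Process the stages in order. At stage $r$, call a state occurrence at the start of the corridor *heavy* if the uniform descent reaches it with probability at least $S^{-1/3}$. A single path lies below each such state. Attach rollouts to that path at corridor positions $D,D-1,\dots,1$, stopping when one passes gate $r$ or the positions run out. This uses at most $RS^{1/3}D\le S$ expansions in total. Later stages do not change the probabilities of reaching earlier states.

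**Part III: Its divergence.** After $a$ attempts below a heavy state, its weight is split into fractions $2^{-1},2^{-2},\dots,2^{-a},2^{-a}$. The last attempt receives the fraction $1/2$.

This split has at most two bits of entropy. The distribution over starting states of any stage thus has entropy at most $2R$ bits. By Markov's inequality, states that are not heavy carry total weight at most $2R/(\frac13\log_2S)\le1/4$.

Below each heavy state, an attempt passes with conditional probability $1-(1-1/D)^D\ge1/2$, and it then receives half of that state's weight. So each gate is passed with $\mathsf Q$-probability at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$.

Let $f$ be $\ln D$ times the number of gates passed. Then $\mathbb E_{\mathsf P}e^f=(2-1/D)^R\le2^R$, and (A.4) gives
$$K_{S,n}\ge R\big(\tfrac3{16}\ln D-\ln2\big).$$
Since $D\ge\lfloor\ell\rfloor\to\infty$, this proves the lower bound. ∎

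## Appendix D. Nested Search and OPTS

**Proof of Theorem 4.** **Part I: Nested rules.** Let $y_1,y_2,\dots$ be the distinct expansion states in order. All earlier ones are strict ancestors of $y_i$, so the uniform descent reaches $y_i$ with probability at most $2^{-(i-1)}$.

Let $m_i$ be the number of rollouts attached at $y_i$, and put
$$H_i:=\frac1{m_i+1}\sum_{v\text{ attached at }y_i}X_v,$$
with $H_i=0$ if $y_i$ does not exist. Then
$$\sum_vW_vX_v\le X_0+\sum_i2^{-(i-1)}H_i.$$

Fix $\kappa\in(0,1)$. Whether a rollout is attached at $y_i$ is decided before it is drawn. By (A.2), the running product of $(1-\kappa)e^{\kappa X_v}$ over these rollouts is a nonnegative supermartingale starting at $1$.

Let $\psi(\kappa):=-\ln(1-\kappa)/\kappa$. If $H_i\ge\psi(\kappa)$, the final product is at least
$$(1-\kappa)^{m_i}(1-\kappa)^{-(m_i+1)}=\frac1{1-\kappa}.$$
Markov's inequality gives $\Pr(H_i\ge\psi(\kappa))\le1-\kappa$. The function $\psi$ increases continuously from $1$ to $\infty$, so $H_i$ is stochastically dominated by $\psi$ of a uniform variable on $(0,1)$. Hence
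$$\mathbb EH_i\le\int_0^1\psi(\kappa)\,d\kappa=\frac{\pi^2}6.$$
It follows that $\mathbb EZ\le1+\pi^2/3$, which bounds the divergence by Appendix A.2. Finally, (B.2) gives $\|\mathcal B\|\le\sigma\sqrt{2+2\pi^2/3}\le3\sigma$.

**Part II: OPTS is nested.** Suppose OPTS expands the state $z$ at position $b$ of its greedy path. Since $b$ is the earliest maximizer,
$$\widehat\Delta(b)-\widehat\Delta(t)=\sum_{k=t}^{b-1}\widehat A(x_k)>0\qquad\text{for every }t<b.\tag{D.1}$$
Under max backup, adding a child at $z$ cannot decrease $\widehat A(x_k)$ for any $k<b$. It also leaves the scores of the siblings of these transitions unchanged.

Because ties keep the incumbent, the next greedy path still passes through $z$. The sums in (D.1) remain positive, so no position before $b$ can maximize $\widehat\Delta$. The next expansion, if there is one, is therefore at $z$ or below it. ∎
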